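# Global Topology Optimization at Nearly Linear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A topology optimization problem with $N$ binary variables has $2^N$ designs, and surrogate-assisted methods search them without a guarantee that scales with $N$. Here we show that the global optimum can be approached to any fixed accuracy at nearly linear cost, for elasticity and heat conduction on two- and three-dimensional grids with bounded material contrast. When the Finite Element Method (FEM) solver is a black box that returns only the objective, a self-directed algorithm needs $N\operatorname{polylog}N$ evaluations and quasi-polynomial side computation. It knows nothing about the loads, supports or material tensors beyond bounds on their size. Its number of evaluations is optimal up to logarithmic factors. When the model is known, a second algorithm needs $N\operatorname{polylog}N$ operations in total, and it also handles nonlinear materials and constraints. Neither algorithm requires a filter, a perimeter penalty, convexity or smooth loads.

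## Main

Choosing a material for each of $N$ finite elements is a nonconvex problem. Gradient-based optimizers handle large $N$ but give only local guarantees. Non-gradient optimizers search globally, but their number of FEM calculations has been judged prohibitive [2]. Learned surrogates have met similar doubts [3].

Deng et al. [1] proposed Self-directed Online Learning Optimization (SOLO), in which a neural surrogate chooses its own training designs. They solved problems with 160 and 640 binary variables using 286 and 1,912 FEM calculations. These counts suggest that global search may need only a few calculations per variable. Their convergence theorem does not decide this. It assumes that the network's uniform error is controlled by its mean-square error through an unspecified factor, and that the network is minimized exactly. Either assumption can hide a cost exponential in $N$.

Existing global guarantees are of other kinds. Branch-and-cut methods [4] and moment hierarchies [5] certify optima without polynomial bounds on their cost. Homogenization [6] describes the limit of infinitely fine designs for a fixed continuum problem. For resistor networks with one source and one sink, there is a constant-factor algorithm, and an approximation scheme on series-parallel graphs [7]. Tensor surrogates have been used as global search heuristics [8]. We know of no earlier polynomial-time approximation scheme for the discrete continuum problem, and no nearly linear bound on its number of evaluations.

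Here we prove both. The proofs use several existing ideas:

- Randomly shifted partitions with dynamic programming come from Baker and Arora [9].
- Lemma 6 adapts the low-rank estimates for elliptic Green's functions in [10]. Neumann series were used for rank bounds in [11].
- The interpolation step is a form of tensor cross approximation [12], and the archives resemble MAP-Elites [13].
- The second algorithm uses multilevel frames [14], wavelet compression of operators [15], and the good and bad cubes of Nazarov, Treil and Volberg [16].

### Results

**Formulation and overview.** Divide $\Omega=[0,n]^d$, $d\in\{2,3\}$, into $N=n^d$ unit elements. Let $V$ be the space of continuous multilinear finite element functions with some nodal components fixed to zero (the supports). For conduction, $v\in V$ is scalar and $Bv=\nabla v$. For elasticity, $v$ is a vector and $Bv$ is its symmetric gradient. The supports make $B$ injective on $V$. We write $\|\cdot\|$ for the $L^2$ norm and $\|f\|_*=\sup_{v\ne0}f(v)/\|Bv\|$.

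Given a load $f$, the state $u_\rho\in V$ of a design $\rho$ satisfies

$$\sum_e\int_e\big[(1-\rho_e^3)A_e^0+\rho_e^3A_e^1\big]Bu_\rho\cdot Bv=f(v)\qquad\text{for all }v\in V. \tag{1}$$

The material tensors have eigenvalues in $[1,\kappa]$, and may be anisotropic and different in every element. The problem is

$$F^*=\min\Big\{F(\rho):\ \rho\in S^N,\ \sum_ew_e\rho_e\le V_0\Big\},\qquad F(\rho)=g(u_\rho). \tag{2}$$

Here $S\subset[0,1]$ is finite and contains $0$, $w_e,V_0\ge0$, and $g$ is linear. Compliance is the case $g=f$. Other choices describe mechanisms, whose sensitivities change sign. After normalizing $\|f\|_*,\|g\|_*\le1$, we seek a feasible design with

$$F(\hat\rho)\le F^*+\epsilon. \tag{3}$$

Compliance always lies between $\|f\|_*^2/\kappa$ and $\|f\|_*^2$, so for compliance (3) yields any prescribed relative accuracy.

**Black-box optimization.** For fixed $\epsilon$ and $\kappa$, Algorithm 1 attains (3) from $N\operatorname{polylog}N$ values of $F$ (Theorem 1). Global optimization therefore needs only as many evaluations as polylogarithmically many finite-difference gradients. Conversely, every algorithm that reads $b$ bits per evaluation needs at least a constant times $N/b$ evaluations (Theorem 2).

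The algorithm freezes thin random walls at every scale, which barely changes the optimum. Behind such walls, polylogarithmically many numbers describe the effect of a patch. These numbers can be learned from crossovers of a few patches that the surrogate selects.

**Optimization with a known model.** Algorithm 2 attains (3) in $N\operatorname{polylog}N$ operations in total (Theorem 3). It allows nonlinear monotone materials, nonlinear objectives and a fixed number of further constraints. Its supports must follow a coarse grid.

The algorithm replaces the equilibrium equation by a tree network whose edges carry $O(\log\log N)$ bits. Every input accepted by the network is close to a true equilibrium. With good probability, the optimal design is accepted. The network can be minimized exactly.

### Discussion

At fixed accuracy and contrast, the number of design variables causes no combinatorial explosion, even when loads and materials vary on every scale. This establishes the scaling suggested by the experiments in [1], although with different surrogates.

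The results concern complexity, and the algorithms are not practical as stated. The powers of $\log N$ grow rapidly with $\kappa$ and $1/\epsilon$. Algorithm 1 evaluates intermediate densities and needs $O(\log^2N)$ accurate bits per value. True voids and the fluid, transient and truss examples of [1] are not covered. Whether the side computation in the black-box setting can be made polynomial remains open.

## Methods

Parameters not specified here are fixed in the proofs. Let $L=\lceil\log_2n\rceil+1$. Given $\omega\in\mathbb Z^d$, a *cube of level* $\ell\ge0$ is a set $-\omega+2^\ell(i+[0,1]^d)$ with $i\in\mathbb Z^d$. Distances use the maximum norm.

**Walls.** For Algorithm 1, draw $\omega$ uniformly from $\{0,\dots,2^{L-1}-1\}^d$. The cubes of levels $0,\dots,L$ that contain an element form a tree whose root contains $\Omega$.

Fix a small power of two $\theta$. An element is a *wall* if, for some $\ell<L$ with $\theta2^\ell\ge1$, it lies in the boundary layer of thickness $\theta2^\ell$ of its level-$\ell$ cube. The other elements form the free region $\Omega_f$. We regard $F$ as a function of $y_e=\rho_e^3$ and set $y_e=0$ on walls. A *patch* on $Q$ is an assignment of the variables in $Q$.

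**Fingerprints.** Let $D=\lceil\kappa^2\ln(4\kappa/\epsilon)\rceil$. Define $p_j$ by the Taylor expansion $F(ty)=\sum_j(-t)^jp_j(y)$, and put

$$q(x)=\sum_{j=0}^Dq_jx^j=\frac1\kappa\sum_{j=0}^D\Big(1-\frac{1+x}\kappa\Big)^j,\qquad p=\sum_{j=0}^Dq_jp_j .$$

One value of $p$ can be measured to accuracy $\eta$ with $D+1$ FEM calculations (Lemma 4).

Draw independent designs $\xi^1,\dots,\xi^M$ whose free variables are independent and uniform in $[0,1]$. The *fingerprint* of a patch $y$ on $Q$ is

$$\Phi_Q(y)=\big(p(y,\xi^i|_{Q^c})\big)_{i\le M}.$$

**Self-directed learning (Algorithm 1).** Process the tree from the leaves upward. Each cube receives an archive of patches with predicted fingerprints $\hat\Phi$, and at most $M$ *basis patches* from that archive.

At a leaf, the candidates are the allowed values of its variable. Measure their fingerprints and go to step 3. At a cube $Q$ with children $Q_1,\dots,Q_a$, perform all four steps.

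1. **Query.** Measure the fingerprint of every crossover $(s_1,\dots,s_a)$ of basis patches of the children.
2. **Predict.** The candidates are all tuples $(y_1,\dots,y_a)$ of archived patches of the children. Set
$$\hat\Phi_Q(y_1,\dots,y_a)=\sum_{s_1,\dots,s_a}\alpha_{s_1}(y_1)\cdots\alpha_{s_a}(y_a)\,\Phi_Q^{\rm measured}(s_1,\dots,s_a).$$
3. **Select.** Divide $\mathbb R^M$ into cells of side $\eta$. For each cell containing a predicted fingerprint, archive one corresponding candidate of least volume.
4. **Direct.** Among the archived predictions, choose a basis of their span with maximal determinant in absolute value. Its patches are the basis patches. By Cramer's rule, every archived $y$ has $\hat\Phi_Q(y)=\sum_s\alpha_s(y)\hat\Phi_Q(s)$ with $|\alpha_s(y)|\le1$.

Return the feasible design in the root archive whose prediction has the smallest first coordinate.

**Multilevel operator.** For Algorithm 2, let $n=n_02^J$. Let $\mathcal X$ be the space of square-integrable fields on $\mathbb R^d$ that take values in the same space as $Bv$ and are multilinear on each unit cube. Fields on $\Omega$ are extended by zero.

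For $0\le j\le J$, take the componentwise hat functions $\phi$ of the unshifted grid $2^j\mathbb Z^d$ whose node is in $\Omega$ and whose restriction belongs to $V$. Give them height $2^{j(1-d/2)}$. They are defined on all of $\mathbb R^d$, so $B\phi$ has mean zero and is supported in $\Omega^+=[-n,2n]^d$. Put

$$\Psi_jx=(\langle x,B\phi\rangle)_{\phi\text{ of level }j},\qquad T=\sum_j\Psi_j^*\Psi_j,\qquad T_\Omega=1_\Omega T1_\Omega,\qquad b_f=1_\Omega\sum_\phi f(\phi)B\phi .$$

**Good and bad cubes.** Fix integers $s\ge1$ and $m>4s$. Independently draw uniform $\omega\in\{0,\dots,2^{L+s+m}-1\}^d$ and $\nu\in\{0,\dots,m-1\}$. The *cut levels* are $\nu,\nu+m,\dots,h_*$, ending at the first one that exceeds $L+s$.

Let $E_\ell$ average over cubes of level $\ell$, with $E_\ell=I$ for $\ell<0$. Put $\Delta_\ell=E_{\ell-1}-E_\ell$. These orthogonal projections sum to $I$ on $\mathcal X$.

Consider a cube $Q'$ of level $\ell\le h_*$. Let $h$ be the least cut level with $h\ge\ell$, and let $Q\supseteq Q'$ have level $h$. Call $Q'$ *good* if

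$$h-m+2s<\ell\le h-2s\qquad\text{and}\qquad\operatorname{dist}(Q',\partial Q)\ge2^{\ell+s+1}.$$

Define

$$\Pi_g=\sum_{Q'\text{ good}}1_{Q'}\Delta_{\ell(Q')},\qquad\Pi_b=I-\Pi_g,\qquad P_j=\sum_{|\ell-j|\le s}\Delta_\ell,\qquad\tilde T=\sum_jP_j\Psi_j^*\Psi_jP_j .$$

**Tree network (Algorithm 2).** The input is a design $\rho\in S^N$ and four fields $Z=(\gamma,\sigma,z,\beta)$: a trial strain, a trial stress and two auxiliary fields. The fields $\sigma,z$ are supported in $\Omega$, and $\gamma,\beta$ in $\Omega^+$. With $A$ the material law, the residual is

$$\begin{aligned}\mathcal R={}&\|\gamma-\tilde T\Pi_gz\|^2+\|\beta-\tilde T\Pi_g\sigma\|^2+\|\Pi_bz\|^2+\|\Pi_b\sigma\|^2\\&+\|\sigma-A(\rho,\gamma)\|_\Omega^2+\|\beta-b_f\|_\Omega^2 .\end{aligned} \tag{4}$$

The objective $F_0(\rho,\gamma)$ and constraints $F_1,\dots,F_k$ are sums over elements (Assumption 2).

The nodes are the cubes at cut levels that contain a unit cube of $\Omega^+$, together with a root above level $h_*$. The lowest nodes read the inputs in their cubes. Every cube passes up the mean of $Z$. Every node also accumulates $\|Z\|^2$, $\mathcal R$, and separately the positive and negative terms of each $F_j$. Lemma 9 shows that the children's means suffice to compute a higher node's share of $\mathcal R$.

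Let $\mathbb F$ consist of $0$ and the numbers $\pm N^{-2}(1+\log^{-2}N)^i$, $i\ge0$, of magnitude at most $N$. Input coordinates, taken in elementwise orthonormal bases, belong to $\mathbb F$. Each node rounds its outputs toward zero into $\mathbb F$. An input that causes an output of magnitude above $N$ is discarded.

An input is *accepted* if its volume is at most $V_0$ and its computed totals satisfy

$$\|Z\|^2\le C_0^2,\qquad\mathcal R\le\delta^2,\qquad F_j\le\epsilon/2\quad(1\le j\le k).$$

The algorithm returns an accepted design with the smallest computed $F_0$. It finds one by tabulating, for each node and each possible output, the least volume that produces that output.

## References

1. Deng, C., Wang, Y., Qin, C., Fu, Y. & Lu, W. *Nat. Commun.* **13**, 388 (2022).
2. Sigmund, O. *Struct. Multidiscip. Optim.* **43**, 589–596 (2011).
3. Woldseth, R. V., Aage, N., Bærentzen, J. A. & Sigmund, O. arXiv:2208.02563.
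4. Stolpe, M. & Bendsøe, M. P. *Struct. Multidiscip. Optim.* **43**, 151–164 (2011).
5. Tyburec, M., Zeman, J., Kružík, M. & Henrion, D. arXiv:2009.12560.
6. Allaire, G. *Shape Optimization by the Homogenization Method* (Springer, 2002).
7. Chan, P. H., Lau, L. C., Schild, A., Wong, S. C. & Zhou, H. arXiv:1904.03219.
8. Sozykin, K. et al. TTOpt. *NeurIPS* (2022).
9. Baker, B. S. *J. ACM* **41**, 153–180 (1994); Arora, S. *J. ACM* **45**, 753–782 (1998).
10. Bebendorf, M. & Hackbusch, W. *Numer. Math.* **95**, 1–28 (2003); Faustmann, M., Melenk, J. M. & Praetorius, D. *Numer. Math.* **131**, 615–642 (2015).
11. Bachmayr, M. & Cohen, A. arXiv:1502.03117.
12. Oseledets, I. & Tyrtyshnikov, E. *Linear Algebra Appl.* **432**, 70–88 (2010); Ballani, J., Grasedyck, L. & Kluge, M. *Linear Algebra Appl.* **438**, 639–657 (2013).
13. Mouret, J.-B. & Clune, J. arXiv:1504.04909.
14. Bramble, J. H., Pasciak, J. E. & Xu, J. *Math. Comp.* **55**, 1–22 (1990); Oswald, P. *Multilevel Finite Element Approximation* (Teubner, 1994).
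15. Beylkin, G., Coifman, R. & Rokhlin, V. *Commun. Pure Appl. Math.* **44**, 141–183 (1991).
16. Nazarov, F., Treil, S. & Volberg, A. *Acta Math.* **190**, 151–239 (2003).
17. Brudnyi, Yu. A. & Ganzburg, M. I. *Math. USSR-Izv.* **7**, 345–356 (1973).
18. Egert, M., Haller-Dintelmann, R. & Rehberg, J. *Potential Anal.* **43**, 49–78 (2015).

## Supplementary Information: Theory on global optimality

### 1. Formulation and theorems

Constants $c,C>0$ depend only on $d$, $\kappa$ and, where relevant, $n_0$. Constants $C_\epsilon$ and the notation $O(\cdot)$, $o(1)$ may also depend on $\epsilon$, $|S|$ and $k$. We take $0<\epsilon<1$. In Theorems 1 and 3 we assume $N\ge C_\epsilon$, since smaller meshes can be enumerated. Operations on real numbers have unit cost.

**Assumption 1.** In (1) and (2), the tensors $A_e^0,A_e^1$ are symmetric, constant on $e$, and have eigenvalues in $[1,\kappa]$. Also $\|f\|_*,\|g\|_*\le1$. The algorithm is given only $n,d,\kappa,\epsilon,S,w,V_0$ and an oracle for $F$ on $[0,1]^N$.

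**Theorem 1.** *Under Assumption 1, suppose the oracle's error is at most $\exp(-C_\epsilon\log^2N)$. With probability at least $3/4$, Algorithm 1 returns a feasible design satisfying (3), using at most $N(\log N)^{C_\epsilon}$ evaluations and $\exp((\log N)^{C_\epsilon})$ other operations.*

**Theorem 2.** *Let $4$ divide $n$, and let the oracle round to multiples of $2^{-b}$, $b\ge1$. Any algorithm that attains (3) with $\epsilon=1/10$ and probability at least $3/4$ on all instances of Assumption 1 with $\kappa=2$ needs at least $cN/b$ evaluations in the worst case, for large $N$.*

**Assumption 2.** Let $n=n_02^J$, and let $\mathcal X_e$ be the restriction of $\mathcal X$ to $e$.

1. Each component of $u$ is fixed on a union of closed boundary faces of the grid with spacing $2^J$, and $B$ is injective on $V$.
2. For $a\in S$, the law $A_e(a,\cdot):\mathcal X_e\to\mathcal X_e$ vanishes at $0$, is $\kappa$-Lipschitz, and satisfies
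$$\langle A_e(a,x)-A_e(a,x'),x-x'\rangle\ge\|x-x'\|^2 .$$
The state solves $\langle A(\rho,Bu_\rho),Bv\rangle=f(v)$ for all $v\in V$, where $\|f\|_*\le1$.
3. For $0\le j\le k$, $F_j(\rho,\gamma)=\sum_ec_{j,e}(\rho_e,\gamma|_e)$. There are $\mu_e\ge0$ with $\sum_e\mu_e^2\le1$ such that $|c_{j,e}(a,0)|\le\mu_e^2$ and
$$|c_{j,e}(a,x)-c_{j,e}(a,x')|\le(\mu_e+\|x\|+\|x'\|)\|x-x'\| .$$

These data are known, and each local function can be evaluated in one operation.

Strong monotonicity gives a unique state, with $\|Bu_\rho\|\le1$. Write $F_j(\rho)=F_j(\rho,Bu_\rho)$. Compliance, divided by $\kappa$, is the case $c_{0,e}(a,x)=\langle A_e(a,x),x\rangle/\kappa$. A linear objective is covered by writing $g(v)=\langle\tau,Bv\rangle$ with $\|\tau\|=\|g\|_*$, which takes one solve on a homogeneous structure.

**Theorem 3.** *Under Assumption 2, let $\rho^*$ minimize $F_0$ over $S^N$ subject to the volume constraint and $F_1,\dots,F_k\le0$. Algorithm 2 uses at most $N(\log N)^{C_\epsilon}$ operations. With probability at least $3/4$, it returns a design that satisfies the volume constraint and*

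$$F_0(\hat\rho)\le F_0(\rho^*)+\epsilon,\qquad F_j(\hat\rho)\le\epsilon\quad(1\le j\le k).$$

Trying every $(\omega,\nu)$ gives a deterministic algorithm with $N^2(\log N)^{C_\epsilon}$ operations.

### 2. Preliminaries

**Lemma 1 (Korn's inequalities).** *For $v\in H^1(\Omega)$, $\|\nabla v\|^2\le C(\|Bv\|^2+n^{-2}\|v\|^2)$. If $\nabla v-Bv$ has mean zero, then $\|\nabla v\|\le C\|Bv\|$.*

**Lemma 2 (Remez inequality [17]).** *If $h$ is a polynomial of degree at most $D$ on $[0,1]^N$ and $E\subset[0,1]^N$ has positive measure, then $\|h\|_\infty\le(4N/|E|)^D\sup_E|h|$.*

**Lemma 3 (Stable splitting [14]).** *Under Assumption 2(1), every $v\in V$ can be written as $\sum_\phi a_\phi\phi|_\Omega$ with $\sum_\phi a_\phi^2\le C\|Bv\|^2$.*

*Proof.* We recall the argument for our boundary conditions. Rescale $\Omega$ to the unit cube. Take one component $v$, vanishing on $\Gamma$, and extend it to $H^1(\mathbb R^d)$ by reflection and a cutoff.

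For each grid spacing $h$, let $I_hv$ have as nodal values the means of $v$ over cubes of side $h$ centered at the nodes. This operator is local, bounded in $L^2$, and exact on affine functions. Splitting $v$ at frequency $1/h$ gives

$$\sum_hh^{-2}\|v-I_hv\|^2\le C\int\sum_hh^{-2}\min(1,h^4|\zeta|^4)\,|\hat v(\zeta)|^2\,d\zeta\le C\|v\|_{H^1}^2 .$$

Setting the nodal values on $\Gamma$ to zero adds at most $C\int_\Omega v^2/\operatorname{dist}(\cdot,\Gamma)^2$ to this bound. By Hardy's inequality [18], that integral is at most $C\|v\|_{H^1}^2$.

The successive differences $v_h$ of the $L^2$ projections onto the nested constrained spaces therefore satisfy $v=\sum_hv_h$ and $\sum_hh^{-2}\|v_h\|^2\le C\|v\|_{H^1}^2$. Expand each $v_h$ in hat functions. Finally, the full function satisfies $\|v\|_{H^1}\le C\|Bv\|$ by Korn's inequality, uniformly because there are finitely many support configurations for each $n_0$. ∎

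### 3. Proof

**Proof sketch.** For Theorem 1, we replace $F$ by $p$ and insert the walls (Lemmas 4 and 5). The interaction across a wall has low rank, so a fingerprint determines the effect of a patch in every surrounding design (Lemmas 6 and 7). Each patch of a nearly optimal design can then be exchanged for an archived one. Theorem 2 is a counting argument. For Theorem 3, the residual splits over the tree (Lemmas 8 and 9), certifies equilibrium (Lemma 10), and tolerates rounding (Lemma 11).

#### Black-box optimization

Let $\theta$ be the largest power of two not exceeding $\epsilon^2/(256d\kappa^2L)$. Set

$$\Lambda=(8N)^D,\qquad\eta=N^{-(D+1)(L+1)-2}.$$

Write $K(y)$ for the stiffness matrix and $K_0=K(0)$.

**Lemma 4.** *On $[0,1]^N$, $|F-p|\le\epsilon/4$. A value of $p$ can be measured within $\eta$ by $D+1$ oracle calls.*

*Proof.* The matrix $X=K_0^{-1/2}K(y)K_0^{-1/2}-I$ is linear in $y$, and $I+X$ has spectrum in $[1/\kappa,\kappa]$. The vectors $\tilde f=K_0^{-1/2}f$ and $\tilde g=K_0^{-1/2}g$ have norm at most one, and

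$$F=\tilde g^\top(I+X)^{-1}\tilde f,\qquad p_j=\tilde g^\top X^j\tilde f,\qquad p=\tilde g^\top q(X)\tilde f .$$

The geometric series gives $|F-p|\le\kappa(1-\kappa^{-2})^{D+1}\le\epsilon/4$.

For small $\tau$ and $0\le i\le D$, we have $F(i\tau y)=\sum_{j\le D}(-i)^j\tau^jp_j(y)+O(\tau^{D+1})$. If the oracle's error is at most $\tau^{D+1}$, this fixed Vandermonde system determines each $p_j(y)$ within $O(\tau)$. Take $\tau=\eta/C_\epsilon$, and note that $\log(1/\eta)=O(\log^2N)$. ∎

**Lemma 5.** *Let $y'$ be a fixed optimal design $y^*$ with its wall variables set to zero. Then $y'$ is feasible, and $F(y')\le F^*+\epsilon/4$ with probability at least $7/8$.*

*Proof.* The volume does not increase. Each element belongs to the wall set $W$ with probability at most $2d\theta L$. By Markov's inequality, the optimal state satisfies $\|Bu^*\|_W^2\le16d\theta L$ with probability at least $7/8$. Put $v=K(y')^{-1}g$, so that $\|Bv\|\le1$. Then

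$$F(y')-F(y^*)=v^\top\big(K(y^*)-K(y')\big)u^*\le\kappa\|Bu^*\|_W\le\epsilon/4 .\qquad∎$$

Let $G=BK_0^{-1}B^*$. This operator is self-adjoint and $\|G\|\le1$.

**Lemma 6.** *For each cube $Q$ of the tree and each integer $t\ge1$, the operator $1_{\Omega_f\cap Q}\,G\,1_{\Omega_f\setminus Q}$ is within $C2^{-t}$ of an operator of rank at most $r=\lceil C(t/\theta)^d\rceil$.*

*Proof.* At the root the operator is zero. Let $Q$ have level $\ell<L$, and let $\lambda$ be a large integer constant. If $\theta2^\ell<t\lambda$, the dimension of the fields on $Q$ already gives the bound. Otherwise, let $H$ be the largest power of two with $t\lambda H\le\theta2^\ell$.

For $x$ supported outside $Q$, put $u=K_0^{-1}B^*x$. Require that $u$ have mean zero on the intersection of $\Omega$ with each dyadic subcube of $Q$ of side $H$. Require also that $\nabla u-Bu$ have mean zero on $\Omega$. These are at most $r$ linear conditions on $x$, and they give $\|\nabla u\|\le C\|x\|$ by Lemma 1.

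Let $Q_i$ consist of the points of $Q$ at distance at least $i\lambda H$ from $\partial Q$. Norms on $Q_i$ are taken over $Q_i\cap\Omega$. For $i<t$, choose a $1/(\lambda H)$-Lipschitz cutoff $\chi$ equal to one on $Q_{i+1}$ and zero outside the interior of $Q_i$. Let $u_\chi\in V$ have nodal values $\chi_au_a$, and define $u_{\chi^2}$ likewise.

Since $u_{\chi^2}$ vanishes outside $Q$, we have $u_{\chi^2}^\top K_0u=0$. Symmetry of $K_0$ then gives

$$\|Bu_\chi\|^2\le u_\chi^\top K_0u_\chi=-\tfrac12\sum_{a,a'}(\chi_a-\chi_{a'})^2\,u_a^\top(K_0)_{aa'}u_{a'}\le C(\lambda H)^{-2}\|u\|_{Q_i}^2 .$$

The last step holds because only nodes sharing an element of $Q_i$ contribute. Apply Lemma 1, using $\lambda H\le n$, and then Poincaré's inequality on each subcube:

$$\|\nabla u\|_{Q_{i+1}}^2\le\|\nabla u_\chi\|^2\le C(\lambda H)^{-2}\|u\|_{Q_i}^2\le C\lambda^{-2}\|\nabla u\|_{Q_i}^2 .$$

The constants here do not depend on $\lambda$. Choose $\lambda$ so that the last factor is at most $1/4$. Since $\Omega_f\cap Q\subset Q_t$, iteration gives $\|Gx\|_{\Omega_f\cap Q}\le C2^{-t}\|x\|$. This holds on a subspace of codimension at most $r$, which proves the claim. ∎

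**Lemma 7.** *There is $M\le(\log N)^{C_\epsilon}$ such that, for each $\omega$, the following holds with probability at least $7/8$. For every cube $Q$ of the tree, all patches $y^i$ on $Q$, all real $c_i$, and every assignment $z$ of values in $[0,1]$ to the free variables outside $Q$,*

$$\Big|\sum_ic_i\,p(y^i,z)\Big|\le3\Lambda\Big(\Big\|\sum_ic_i\Phi_Q(y^i)\Big\|_\infty+\eta\sum_i|c_i|\Big). \tag{5}$$

*Proof.* Let $Y$ multiply fields by $y_e(A_e^1-A_e^0)$ on each element, so $\|Y\|\le\kappa$. For $j\ge1$,

$$p_j(y)=\langle BK_0^{-1}g,\ Y(GY)^{j-1}BK_0^{-1}f\rangle .$$

Split $Y$ into its parts on $\Omega_f\cap Q$ and $\Omega_f\setminus Q$. Replace the two blocks of $G$ between these sets by the approximation of Lemma 6 and its adjoint. Taking $t=\lceil\log_2(C_\epsilon/\eta)\rceil$ gives a polynomial $\tilde p$ with $|p-\tilde p|\le\eta$.

In each of the $2^j$ resulting terms of $p_j$, every passage between inside and outside is a sum of at most $r$ rank-one operators. The term is therefore a sum of at most $r^{j-1}$ products of an inside polynomial and an outside polynomial. Thus all functions $\tilde p(y,\cdot)$ lie in one space $U_Q$ of polynomials of degree at most $D$, with

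$$\dim U_Q\le\bar r=(D+1)(2r)^D\le(\log N)^{C_\epsilon}.$$

For $h\in U_Q$ with $\|h\|_\infty=1$, Lemma 2 gives $\Pr(|h(\xi^i)|\le1/\Lambda)\le1/2$. The unit sphere of $U_Q$ has a $1/(2\Lambda)$-net of size at most $(5\Lambda)^{\bar r}$. The tree has at most $N(L+1)$ cubes. Set

$$M=\big\lceil\bar r\log_2(5\Lambda)+\log_2(8N(L+1))\big\rceil .$$

By a union bound, with probability at least $7/8$ every net point exceeds $1/\Lambda$ in magnitude at some $\xi^i$. Then $\|h\|_\infty\le2\Lambda\max_i|h(\xi^i)|$ for all $Q$ and all $h\in U_Q$. Apply this to $h=\sum_ic_i\tilde p(y^i,\cdot)$, and replace $\tilde p$ by $p$ on both sides. ∎

**Proof of Theorem 1.** Assume the events of Lemmas 5 and 7. We claim that all predicted fingerprints at level $\ell$ have error at most $\eta_\ell=N^{(D+1)\ell}\eta$. This holds at the leaves.

Suppose it holds at level $\ell-1$. For an archived patch $y$ of a child,

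$$\Big\|\Phi(y)-\sum_s\alpha_s(y)\Phi(s)\Big\|_\infty\le(M+1)\eta_{\ell-1}.$$

By (5), replacing $p(y,z)$ by $\sum_s\alpha_s(y)p(s,z)$ causes an error of at most $12\Lambda M\eta_{\ell-1}$, for every $z$. Make this replacement in one child after another. Each coefficient vector has $\ell^1$ norm at most $M$. Including the measurement error, the prediction error is at most

$$12\cdot2^d\Lambda M^{2^d}\eta_{\ell-1}+M^{2^d}\eta\le\eta_\ell$$

for large $N$. This proves the claim, and $\eta_L=N^{-D-3}$.

Two candidates assigned to the same cell have true fingerprints within $3\eta_L$. By (5), exchanging them changes $p$ by at most $15\Lambda\eta_L=O(N^{-3})$, whatever the free variables outside the cube.

Start from the design $y'$ of Lemma 5 and move up the tree. When we reach a cube, its current patch is a candidate. Replace it by the archived patch of its cell. The volume never increases, and there are at most $N(L+1)$ replacements. The root archive thus contains a feasible design with $p\le p(y')+o(1)$.

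At the root, every coordinate of the true fingerprint equals $p$. Lemmas 4 and 5 now give

$$F(\hat\rho)\le p(y')+\epsilon/4+o(1)\le F^*+3\epsilon/4+o(1)\le F^*+\epsilon .$$

Each cube uses at most $(D+1)M\max(|S|,M^{2^d})$ evaluations. All predictions lie in $[-2,2]^M$, so each archive has at most $(5/\eta)^M$ members. Enumerating the candidates and the possible bases takes $\exp((\log N)^{C_\epsilon})$ operations. ∎

**Proof of Theorem 2.** Take conduction with $A^0=I$, $A^1=2I$, $S=\{0,1\}$, $w_e=1$ and $V_0=N/2$. Fix every node except the $N'=N/2^d$ nodes whose coordinates are all odd. Each free node is the center of its own block of $2^d$ elements.

Load a uniformly random half $U$ of these nodes equally, with $\|f\|_*=1$, and let $g=f$. If $\bar y_i$ is the mean of $y$ on block $i$, then

$$F=\frac2{N'}\sum_{i\in U}\frac1{1+\bar y_i}\in[1/2,1],\qquad F^*=1/2 .$$

By Jensen's inequality, $F\le3/5$ forces the mean of $\bar y_i$ over $U$ to be at least $2/3$. For a fixed feasible design, that mean has expectation at most $1/2$. Hoeffding's inequality for sampling without replacement bounds the design's probability of success by $e^{-N'/36}$.

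For each random seed, an algorithm with at most $a$ evaluations has at most $2^{ab}$ possible outputs. Hence $2^{ab}e^{-N'/36}\ge3/4$, which gives $a\ge cN/b$. ∎

#### Optimization with a known model

**Lemma 8.** *We have $\|T\|,\|\tilde T\|\le C$ and $\|T-\tilde T\|\le C2^{-s/2}$. The range of $T_\Omega$ is $BV$, and $T_\Omega\succeq cI$ on $BV$.*

*Proof.* We first show that

$$\|\Psi_j\Delta_\ell\|\le C2^{-|j-\ell|/2}. \tag{6}$$

At level $j$, the fields $\psi=B\phi$ have bounded overlap and size at most $C2^{-jd/2}$. Each is $C2^{-j-jd/2}$-Lipschitz on each of the $2^d$ cells of its support.

Suppose $\ell\le j$. The level-$\ell$ cubes that meet faces of these cells have total volume at most $C2^{\ell+j(d-1)}$. Hence $\|\Delta_\ell\psi\|^2\le\|\psi-E_\ell\psi\|^2\le C2^{\ell-j}$. The fields $\Delta_\ell\psi$ still have bounded overlap, so (6) follows by Cauchy–Schwarz.

Suppose $\ell>j$. Then $\Delta_\ell x$ is constant on cubes of level $\ell-1$. Since $\psi$ has mean zero, it contributes only if its support crosses a face of such a cube. These supports cover a fraction at most $C2^{j-\ell}$ of each cube, which again gives (6).

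By (6) and Young's convolution inequality, the maps $x\mapsto(\Psi_jx)_j$ and $x\mapsto(\Psi_jP_jx)_j$ have norm at most $C$ and differ by at most $C2^{-s/2}$. This proves the first two claims.

The range of $T_\Omega$ lies in $BV$ by construction. For $v\in V$, Lemma 3 gives

$$\|Bv\|^2=\sum_\phi a_\phi\langle Bv,B\phi\rangle\le C\|Bv\|\,\langle T_\Omega Bv,Bv\rangle^{1/2},$$

which proves the rest. ∎

For a cube $Q$ at cut level $h$, let $\Pi_Q=1_Q(E_{h-m}-E_h)$. The ranges of these projections and of $E_{h_*}$ form an orthogonal decomposition of $\mathcal X$ into *blocks*. The last block belongs to the root.

**Lemma 9.** *The operators $\tilde T\Pi_g$ and $\Pi_b$ map every block into itself. For each fixed $x$ supported in $\Omega$,*

$$\mathbb E\|\Pi_bx\|^2\le C(s/m+2^{-s})\|x\|^2 .$$

*Proof.* The first claim is immediate for $\Pi_b$. Let $Q'\subset Q$ be good, with levels $\ell$ and $h$ as in the definition, and let $x$ lie in the range of $1_{Q'}\Delta_\ell$.

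We have $P_jx=x$ if $|j-\ell|\le s$, and $P_jx=0$ otherwise. In the first case, $\Psi_j^*\Psi_jx$ is supported within distance $2^{j+1}\le2^{\ell+s+1}$ of $Q'$, hence in $Q$. Applying $P_j$ keeps only levels in $[\ell-2s,\ell+2s]\subset(h-m,h]$. Thus $\tilde Tx$ lies in the block of $Q$.

For the second claim, fix $\ell$ and condition on $\omega\bmod2^\ell$. This determines the cubes $Q'$ of level $\ell$ and the numbers $\|1_{Q'}\Delta_\ell x\|^2$. The level condition for goodness fails with probability at most $4s/m$ over $\nu$. When it holds, the higher bits of $\omega$ place $Q'$ uniformly among at least $2^{2s}$ positions per coordinate in $Q$. The distance condition then fails with probability at most $4d2^{-s}$.

Sum over cubes and levels using orthogonality. The levels above $h_*$ contribute $\|E_{h_*}x\|^2\le N2^{-dh_*}\|x\|^2\le2^{-s}\|x\|^2$. ∎

The first line of (4) is therefore a sum over blocks. Above the lowest cut level, a block's term depends only on the means of $Z$ on the node's children. The second line is a sum over elements. This justifies the network described in Methods.

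**Lemma 10.** *There is a constant $1\le C_0\le C$ with the following properties, provided $2^{-s/2}\le\delta\le1$.*

*(a) Every design $\rho$ has fields $Z$, independent of $(\omega,\nu)$, with $\gamma|_\Omega=Bu_\rho$, $\|Z\|\le C_0$ and $\mathbb E\mathcal R\le C(s/m+2^{-s})$.*

*(b) For every $(\omega,\nu)$, if $\|Z\|\le2C_0$ and $\mathcal R\le2\delta^2$, then $|F_j(\rho,\gamma)-F_j(\rho)|\le C\delta$ for all $j$.*

*Proof.* Testing equilibrium with each hat function gives $T_\Omega A(\rho,Bu_\rho)=b_f$.

(a) By Lemma 8, there is $z\in BV$ with $T_\Omega z=Bu_\rho$ and $\|z\|\le C$. Put $\sigma=A(\rho,Bu_\rho)$, $\gamma=Tz$ and $\beta=T\sigma$. Then $\|Z\|\le C_0$, and the second line of (4) vanishes. For any field $x$,

$$\|Tx-\tilde T\Pi_gx\|\le C\|\Pi_bx\|+C2^{-s/2}\|x\| . \tag{7}$$

Apply (7) and Lemma 9 to $z$ and $\sigma$.

(b) By (4) and (7), $\|\gamma-Tz\|+\|\beta-T\sigma\|\le C\delta$. Put $\gamma_1=T_\Omega z\in BV$. Then $\|\gamma-\gamma_1\|_\Omega\le C\delta$, and the second line of (4) gives

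$$\big\|T_\Omega\big(A(\rho,\gamma_1)-A(\rho,Bu_\rho)\big)\big\|\le C\delta .$$

Write $\gamma_1-Bu_\rho=T_\Omega z'$ with $\|z'\|\le C\|\gamma_1-Bu_\rho\|$. Strong monotonicity yields

$$\|\gamma_1-Bu_\rho\|^2\le\langle A(\rho,\gamma_1)-A(\rho,Bu_\rho),\,T_\Omega z'\rangle\le C\delta\|\gamma_1-Bu_\rho\| .$$

Hence $\|\gamma-Bu_\rho\|_\Omega\le C\delta$. Assumption 2(3) and Cauchy–Schwarz finish the proof. ∎

**Lemma 11.** *If the computed value of $\|Z\|^2$ is at most $C_0^2$, then $\|Z\|\le2C_0$. If $\|Z\|\le2C_0$, the input is not discarded, and each computed total differs from its exact value by $o(1)$, uniformly in the input.*

*Proof.* Rounding a number $a$ does not increase its magnitude, and changes it by at most $|a|\log^{-2}N+N^{-2}$. The tree has depth $O(\log N)$ and $O(N\log N)$ nodes. A sum of terms of one sign therefore loses a fraction $O(1/\log N)$, plus $O(N^{-1}\log N)$. This proves the first claim and controls every total except $\mathcal R$, whose terms use rounded means.

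Let $Z_h$ be the piecewise constant field of computed means at cut level $h$. Averaging and rounding do not increase the norm, so $\|Z_h\|\le\|Z\|$. The nodes at one level have total volume $O(N)$, so each level adds an $L^2$ error of $O(\log^{-2}N)$. Thus $\|Z_h-E_hZ\|=O(1/\log N)$.

The first line of (4) is the squared norm of a vector with one part per cut level and one for the root. The lowest part is computed exactly. Each other part is a linear function, of norm at most $C$, of the means one cut level below. Using $Z_h$ in place of $E_hZ$ therefore moves the whole vector by $O((\log N)^{-1/2})$. All outputs are $O(1)$, so none exceeds $N$. ∎

**Proof of Theorem 3.** Choose $\delta=c\epsilon$ so that the error in Lemma 10(b) is at most $\epsilon/4$. Then choose $s=\lceil C\log(2/\epsilon)\rceil$ and $m=\lceil Cs/\epsilon^2\rceil$ so that $2^{-s/2}\le\delta$ and the expectation in Lemma 10(a) is at most $\delta^2/8$.

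With probability at least $3/4$, the fields that Lemma 10(a) assigns to $\rho^*$ have $\mathcal R\le\delta^2/2$. Round their coordinates toward zero into $\mathbb F$. This moves $Z$ by $o(1)$ and does not increase its norm. The functions $\mathcal R$ and $F_j$ are Lipschitz on bounded sets, uniformly in $N$. By Lemma 11, the rounded input is accepted, and its computed objective is $F_0(\rho^*)+o(1)$.

By the same lemma, every accepted input satisfies the hypotheses of Lemma 10(b). The returned design therefore obeys

$$F_0(\hat\rho)\le F_0(\rho^*)+\epsilon/4+o(1),\qquad F_j(\hat\rho)\le3\epsilon/4+o(1).$$

Volumes are never rounded, so the volume constraint holds.

It remains to count operations. The field $b_f$ takes $O(N\log N)$ operations. The matrix of $\tilde T\Pi_g$ on a block involves only hat functions that meet its cube and whose level is within $s$ of the block's levels. There are at most $C_\epsilon$ of them. The entries are built from integrals of piecewise polynomials over boxes, so each matrix takes at most $C_\epsilon$ operations.

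Each node reads and outputs at most $C_\epsilon$ values from $\mathbb F$ or $S$, and $|\mathbb F|=O(\log^3N)$. Different children depend on disjoint inputs, and their volumes add. Enumerating the children's outputs therefore gives the exact least volume for every output of the parent, in $(\log N)^{C_\epsilon}$ operations. Stored pointers recover the design. Summing over the nodes gives $N(\log N)^{C_\epsilon}$ operations. ∎
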